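# LINEARLY CONSTRAINED BILEVEL OPTIMIZATION: ONE PERTURBATION REPLACES WEAK CONVEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study projected stochastic descent along implicit gradients for bilevel problems with a strongly convex, linearly constrained lower level. Khanduri et al. (2023) add one random linear term to the lower-level objective and prove an $\mathcal O(1/\sqrt T)$ rate, provided that the implicit function is weakly convex. That assumption already fails in one dimension. We show that the perturbation makes it unnecessary. For almost every perturbation, the same algorithm comes close to nearly Clarke-stationary points at the same rate, without identifying the lower-level active set. If the iterate also receives an occasional small Gaussian kick, the rate holds for directional stationarity, which is the full guarantee of the weakly convex theory. Accuracy $\epsilon$ takes $\mathcal O(\epsilon^{-4})$ stochastic or $\mathcal O(\epsilon^{-3})$ deterministic iterations. The constants depend on the perturbed instance, while the exponents depend on neither the dimension nor the number of constraints. Without the perturbation, the error of the plain algorithm can decay only logarithmically with the step-size.

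## 1 INTRODUCTION

In a *bilevel problem*, an *upper-level (UL)* objective is evaluated at the solution of a *lower-level (LL)* problem. Linear LL constraints occur in applications such as adversarial training, where they encode the attack budget. We consider the perturbed formulation of Khanduri et al. (2023):

$$\min_{x\in\mathcal X}\ \Big\{F(x):=f(x,y^*(x))=\mathbb E_\xi[\tilde f(x,y^*(x);\xi)]\Big\},\tag{1a}$$

$$y^*(x)=\arg\min_{y\in\mathbb R^{d_\ell}}\big\{h(x,y)+q^Ty\ \big|\ Ay\le b\big\}.\tag{1b}$$

Here $\mathcal X\subset\mathbb R^d$, $A\in\mathbb R^{k\times d_\ell}$, and $h$ is strongly convex in $y$. The vector $q$ is drawn once from a distribution with a density, and it changes $F$ by at most $\mathcal O(\|q\|)$.

The simplest method for (1) differentiates the LL solution with its active constraints held fixed, and takes a projected stochastic gradient step. This is *smoothed implicit gradient descent* (SIGD). Khanduri et al. (2023, Theorem 2) show that after $\mathcal O(\epsilon^{-4})$ steps a typical iterate is $\epsilon$-close to an $\epsilon$-stationary point, *if $F$ is weakly convex*.

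Later work identified this hypothesis as the main drawback of the result, and avoided it by changing both the algorithm and the goal (Kornowski et al., 2024; Khanduri et al., 2025). Those methods resample perturbations at every step and find Goldstein stationary points, where only an average of gradients from different nearby points is small. For the plain subgradient method on semialgebraic functions, the known rate has an exponent that deteriorates with the dimension (Chzhen & Schechtman, 2026). Appendix A gives more details.

**Contributions.** We prove that the single perturbation is enough.

– For almost every $q$, SIGD attains the weakly convex rate with no convexity assumption on $F$, with stationarity measured by the Clarke subdifferential (Theorem 1). The LL solver only needs a small residual.

– A Clarke-stationary point can have steep descent directions. With one Gaussian kick every $\lceil1/\beta\rceil$ steps, where $\beta$ is the step-size, SIGD approaches points with no such direction at the same rate (Theorem 2).

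– The perturbation is necessary for Theorem 1. For $q=0$ the squared error can stay above $1/(16\log(6/\beta))$ forever, although $F$ is smooth near every iterate (Proposition 2).

The analysis does not use differentiability at the iterates. It uses the fact that the perturbation makes the kinks of $F$ meet transversally, and it replaces the Moreau envelope by a descent inequality that holds on every sample path.

## 2 PROPERTIES AND IMPLICIT GRADIENT OF THE PERTURBED PROBLEM

### 2.1 Preliminaries

Write $\mathcal Y=\{y:Ay\le b\}$ and $s(y)=b-Ay$. Let $I(y)=\{i:s_i(y)=0\}$ be the active set, and let $\lambda^*(x)$ be the LL multiplier. The symbols $\partial F$ and $N_{\mathcal X}$ denote the Clarke subdifferential and the normal cone.

**Assumption 1.**

*(a) $f$ has a locally Lipschitz gradient. The function $h$ is $C^{d+2}$ and $\mu$-strongly convex in $y$.*

*(b) $\mathcal Y$ is nonempty and compact.*

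*(c) $\mathcal X=\{x:c_j(x)\ge0\text{ for all }j\}$ is compact, for finitely many concave $C^\infty$ functions $c_j$. At each point of $\mathcal X$, the gradients of the vanishing $c_j$ are linearly independent.*

*(d) The rows of $A$ indexed by $I(y^*(x))$ are linearly independent for every $x\in\mathcal X$.*

Compared with Khanduri et al. (2023), we ask for more derivatives of $h$ and for the description (c), which covers boxes and balls. Condition (d) is theirs, and holds for every $q$ if $\mathcal Y$ is a box.

**Example.** Let $\mathcal X=[-1,1]$, $\mathcal Y=[0,2]$, $h=\frac12(y-x)^2$ and $f=-y$. Then $F(x)=-(x-q)_+$ for $|q|<1$. No small perturbation makes this function weakly convex.

The *slope* of $F$ at $\hat x\in\mathcal X$ is

$$|\nabla F|(\hat x)=\limsup_{\mathcal X\ni x'\to\hat x}\frac{(F(\hat x)-F(x'))_+}{\|\hat x-x'\|}.$$

If it is at most $\epsilon$, then $F'(\hat x;v)\ge-\epsilon\|v\|$ for every feasible direction $v$. We use a Clarke gap and a directional gap:

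$$\mathcal G_C(x)=\inf_{\hat x\in\mathcal X}\big\{\|x-\hat x\|+\operatorname{dist}(0,\partial F(\hat x)+N_{\mathcal X}(\hat x))\big\},$$

$$\mathcal G_D(x)=\inf_{\hat x\in\mathcal X}\big\{\|x-\hat x\|+|\nabla F|(\hat x)\big\}.$$

Both are bounded and 1-Lipschitz on $\mathcal X$, and $\mathcal G_C\le\mathcal G_D$. For weakly convex $F$ they coincide, and they are equivalent up to constants to the gradient norm of the Moreau envelope.

### 2.2 Implicit Gradient

Suppose that $A_I$ has full row rank, and put $H=\nabla^2_{yy}h(x,y)$. Define

$$J_I(x,y)=-\big[H^{-1}-H^{-1}A_I^T(A_IH^{-1}A_I^T)^{-1}A_IH^{-1}\big]\nabla^2_{yx}h(x,y).\tag{2}$$

The *implicit gradient* is $g(x)=\nabla_xf+J_I^T\nabla_yf$, evaluated at $y=y^*(x)$ and $I=I(y^*(x))$. It is the gradient of the smooth function obtained by keeping the constraints in $I$ as equalities and discarding the others. In particular, it is defined at the kinks of $F$ too.

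We next describe these kinks. Choose $n-d$ disjoint pairs $\{i,i'\}$ of *partners* in $\{1,\dots,n\}$, and let

$$\mathcal K=\{z\in\mathbb R^n_+:\ z_iz_{i'}=0\text{ for every pair}\}.$$

A *facet* is a set of $d$ indices containing no pair.

**Proposition 1** (Appendix B.1.1). *There is a Lebesgue-null set $\mathcal N$ such that the following holds under Assumption 1 if $q\notin\mathcal N$. Every $x^\circ\in\mathcal X$ has a* chart*, which consists of such a cone $\mathcal K$, an open box $U\subset\mathbb R^n$, and maps $\phi:U\to\mathbb R^d$ and $\psi:U\to\mathbb R$ with bounded Lipschitz derivatives, such that:*

*(a) $\phi$ is a bi-Lipschitz map from $U\cap\mathcal K$ onto a neighborhood of $x^\circ$ in $\mathcal X$, and $F\circ\phi=\psi$ on $U\cap\mathcal K$. We denote its inverse by $z(\cdot)$.*

*(b) For $z=z(x)$, some facet $S\supseteq\operatorname{supp}z$ satisfies $\langle g(x),\partial_i\phi(z)\rangle=\partial_i\psi(z)$ for all $i\in S$.*

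*(c) On this neighborhood, each $c_j$ is either positive or equal to a coordinate of $z(\cdot)$.*

*(d) The space $\mathcal T(x)=\operatorname{span}\{\partial_i\phi(z(x)):z_i(x)>0\}$ does not depend on the chart.*

#### 2.2.1 Approximate Stochastic Implicit Gradient

Given an approximate LL solution $\hat y$ and a fresh sample $\xi$, we use

$$\hat g=\nabla_x\tilde f(x,\hat y;\xi)+J_{I(\hat y)}(x,\hat y)^T\nabla_y\tilde f(x,\hat y;\xi).\tag{3}$$

**Assumption 2.**

*(a) $\hat y\in\mathcal Y$ and $\operatorname{dist}(0,\nabla_yh(x,\hat y)+q+N_{\mathcal Y}(\hat y))\le\delta$.*

*(b) $\nabla\tilde f$ is an unbiased estimator of $\nabla f$ with variance at most $\sigma^2$.*

Projected gradient descent achieves (a) in $\mathcal O(\log(1/\delta))$ steps. The active set of $\hat y$ may be wrong, but it is the right one for a nearby UL point.

**Lemma 1** (Appendix B.1.2). *Let Assumptions 1 and 2 hold and let $q\notin\mathcal N$. There are $C,\delta_0>0$ such that, for $\delta\le\delta_0$, the estimator (3) is well defined and*

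$$\hat g=g(\tilde x)+p+m.$$

*Here $\tilde x\in\mathcal X$, $\|\tilde x-x\|+\|p\|\le C\delta$, $\mathbb E_\xi m=0$ and $\mathbb E_\xi\|m\|^2\le C\sigma^2$.*

## 3 THE SIGD ALGORITHM AND CONVERGENCE ANALYSIS

### 3.1 The Algorithm

---

**Algorithm 1** SIGD, with optional kicks

1. **Input:** $x^0\in\mathcal X$, step-size $\beta\in(0,1]$, LL accuracy $\delta$, kick size $\eta$.
2. Draw $q$ once.
3. **For** $r=0,1,\dots$:
   - Compute $\hat y^r$ satisfying Assumption 2(a) at $x^r$, and then $\hat g^r$ from (3).
   - If $r$ is a positive multiple of $P=\lceil1/\beta\rceil$, draw an independent standard Gaussian vector $\zeta^r$. Otherwise set $\zeta^r=0$.
   - Set $x^{r+1}=\operatorname{proj}_{\mathcal X}(x^r-\beta\hat g^r+\eta\zeta^r)$.

---

For $\eta=0$ this is the [S]SIGD iteration of Khanduri et al. (2023). Kicks with $\eta=\sqrt\beta$ inject about as much total variance as standard Gaussian gradient noise would.

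### 3.2 Convergence Analysis

In both theorems $q$ is fixed, and expectations are over the samples and kicks. The constant $C$ depends on the problem data and on $q$. It does not depend on $x^0$, $T$, $\beta$, $\delta$ or $\eta$.

**Theorem 1** (Appendix B.3.2). *Let Assumptions 1 and 2 hold, with $q\notin\mathcal N$ and $\delta\le\delta_0$. Then Algorithm 1 with $\eta=0$ satisfies*

$$\frac1T\sum_{r=0}^{T-1}\mathbb E\,\mathcal G_C(x^r)^2\le C\Big(\frac1{\beta T}+\beta\sigma^2+\beta^2+\delta^2\Big).$$

**Theorem 2** (Appendix B.3.3). *Under the same hypotheses, Algorithm 1 with any $\eta\ge\sigma\sqrt\beta+\beta+\delta$ satisfies*

$$\frac1T\sum_{r=0}^{T-1}\mathbb E\,\mathcal G_D(x^r)^2\le C\Big(\frac1{\beta T}+\eta^2\Big).$$

Take the smallest allowed $\eta$. With $\beta=T^{-1/2}$ and $\delta\le T^{-1/4}$, both bounds are $\mathcal O(T^{-1/2})$, so accuracy $\epsilon$ costs $\mathcal O(\epsilon^{-4})$ iterations. If $\sigma=0$, then $\beta=T^{-1/3}$ and $\delta\le\beta$ give $\mathcal O(\epsilon^{-3})$.

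The dependence on $\beta$ and $T$ in Theorem 1 is tight for this algorithm. Leaving a non-stationary initial point takes order $1/\beta$ steps. Noise keeps the mean square error at order $\beta\sigma^2$ for $F=x^2/2$. For $F=|x|$, the iterates can alternate between $\pm\beta/2$.

The exceptional set $\mathcal N$ cannot be removed.

**Proposition 2** (Appendix B.3.4). *There is a $C^\infty$ instance with $d=3$, box constraints and $q=0$ that satisfies Assumption 1 and has the following property. For each $\beta\in(0,1]$ there is a nonempty open set of initial points from which Algorithm 1, with $\sigma=\delta=\eta=0$, has*

$$\mathcal G_C(x^r)^2\ge\frac1{16\log(6/\beta)}\quad\text{for all }r.$$

*Moreover, $F$ is smooth near every iterate.*

**Outline of the analysis.** The value $F(x^r)$ is a poor potential, because it fluctuates to first order when the iterates cross a kink. In a chart, however, $F$ is almost linear, with one slope for each coordinate.

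We show that every coordinate whose slope greatly exceeds the average speed of the iterates stays at the noise level (Lemma 5). Setting those coordinates to zero gives a nearby *anchor*. The values of $F$ at the anchors satisfy a descent inequality whose error is *quadratic* in the noise (Lemma 7). This yields Theorem 1. For Theorem 2, we show that the iterates cannot return from a kick along a steep descending coordinate.

**Remark 1.** The constant $C$ is finite for almost every $q$, but we prove no polynomial bound on it in terms of the dimensions or the perturbation size. The Goldstein guarantees cited above have explicit constants. Ours improve on them in the exponent and in the notion of stationarity.

## A RELATED LITERATURE

For linear LL inequalities, Kornowski et al. (2024) find Goldstein points of radius and accuracy $\epsilon$ in $\tilde{\mathcal O}(d\epsilon^{-4})$ exact first-order calls. Khanduri et al. (2025) need $\tilde{\mathcal O}(\epsilon^{-5})$ stochastic iterations for the same goal, independently of the dimension. Xu & Zhu (2023) and Solla & Royset (2026) obtain asymptotic Clarke stationarity with methods that combine several nearby gradients.

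The weakly convex rate is due to Davis & Drusvyatskiy (2019). Without weak convexity, Davis et al. (2020) prove that limit points of the stochastic subgradient method are Clarke stationary on tame functions.

The closest finite-time result is that of Chzhen & Schechtman (2026), which was partly inspired by Lai & Song (2025). For deterministic subgradient descent on semialgebraic functions, they bound the mean squared gradient along nearby strata by $\mathcal O(T^{-2/(3R+8)})$, where the rank $R$ of the stratification can equal $d$. They need no transversality. Following the iterates from one stratum to the next is an idea from those papers. Our additional step is to group coordinates by the size of their slopes, which removes the dimension from the exponent.

Proposition 1 is a standard use of Sard's theorem. It is close to the genericity results of Scholtes & Stöhr (2001) for complementarity constraints and of Jiang et al. (2026) for bilevel problems. The latter also show that small perturbations cannot in general give strict complementarity at every $x$.

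Occasional kicks are used by Jin et al. (2017) to escape smooth saddles. Li & Hu (2026) study asymptotic avoidance of sharply repulsive nonsmooth points, and show that bounded noise can fail where Gaussian noise succeeds.

## B PROOFS

### B.1 Proofs of Section 2

#### B.1.1 Proof of Proposition 1

Let $\omega=(x,y,\lambda)$ and $\Psi(\omega)=-\nabla_yh(x,y)-A^T\lambda$. Consider index sets with $I\cup I'=\{1,\dots,k\}$ and $A_I$ of full row rank, together with a set $J$ of UL constraints. Where the gradients of $c_J$ are independent, the equations

$$s_I(y)=0,\qquad\lambda_{I'}=0,\qquad c_J(x)=0\tag{4}$$

define a smooth manifold of dimension at most $d+d_\ell$. The map $\Psi$ is $C^{d+1}$. By Sard's theorem, the critical values of its restriction to this manifold form a null set in $\mathbb R^{d_\ell}$. Let $\mathcal N$ be the union of these finitely many sets.

Fix $q\notin\mathcal N$ and $\omega^\circ=(x^\circ,y^*(x^\circ),\lambda^*(x^\circ))$. Split the LL constraints at $\omega^\circ$ into the set $I_0$ with positive multiplier, the set $I_+$ with positive slack, and the remaining set $B$. Let $J$ be the active UL set. Since $q$ is a regular value, the map

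$$\omega\mapsto(\Psi,\ s_{I_0},\ \lambda_{I_+},\ s_B,\ \lambda_B,\ c_J)$$

is a submersion at $\omega^\circ$. Append $d-|B|-|J|$ affine functions $w(\omega)$, each equal to $1$ at $\omega^\circ$, to make it a local $C^2$ diffeomorphism.

Fix the first three blocks at $(q,0,0)$ and invert. This gives a $C^2$ map $z\mapsto\omega(z)$, where $z=(s_B,\lambda_B,c_J,w)$ ranges over a small box $U$. Pair $s_i$ with $\lambda_i$ for $i\in B$. Let $\phi(z)=x(z)$ and $\psi(z)=f(x(z),y(z))$. Shrink $U$ so that $\lambda_{I_0}$, $s_{I_+}$ and the $c_j$ with $j\notin J$ stay bounded away from zero.

For $z\in U\cap\mathcal K$, we have $\phi(z)\in\mathcal X$, and $\omega(z)$ satisfies the LL optimality conditions. Conversely, $y^*$ is locally Lipschitz by strong convexity. Near $x^\circ$, so is $\lambda^*$, because $A_{I_0\cup B}$ has full row rank. Evaluating $(s_B,\lambda_B,c_J,w)$ at $(x,y^*(x),\lambda^*(x))$ therefore gives a Lipschitz inverse of $\phi$. This proves (a) and (c).

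For (b), let $I=I(y^*(x))$. Form $S$ from the unpaired coordinates, the $\lambda_i$ with $i\in B\cap I$, and the $s_i$ with $i\in B\setminus I$. For any $z\in U$ supported on $S$, the point $y(z)$ solves the LL problem at $\phi(z)$ with the constraints replaced by $A_Iy=b_I$. The chain rule gives (b).

Finally, impose $\Psi=q$ together with all equations of the form (4) that hold at $(x,y^*(x),\lambda^*(x))$. The space $\mathcal T(x)$ consists of the $x$-components of the tangent vectors to the resulting manifold. This proves (d). $\square$

**Consequences.** By compactness, we can fix finitely many charts and a radius $R_0>0$ with the following property. Each $x\in\mathcal X$ has an *attached* chart whose image contains the $R_0$-ball about $x$ in $\mathcal X$, and whose box contains the $R_0$-ball about $z(x)$.

Let $S\supseteq\operatorname{supp}z$ be a facet, and let $v$ be supported on $S$. Apply (a) to $z+tv^+$ and $z+tv^-$, where $v=v^+-v^-$, and let $t\downarrow0$. This gives

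$$\|D\phi(z)v\|\ge\|v\|/C.\tag{5}$$

Hence the equations in (b) define a vector $g_S(z)$ that is Lipschitz in $z$ on the facet. Where all coordinates in $S$ are positive, it equals $\nabla F(\phi(z))$. By continuity, $g_S(z)\in\partial F(\phi(z))$ on the whole facet.

Define $\theta(x)=\|\operatorname{proj}_{\mathcal T(x)}g(x)\|$. By (b) and (5), in each chart containing $x$,

$$C^{-1}\theta(x)\le\max_{i:\,z_i(x)>0}|\partial_i\psi(z(x))|\le C\theta(x),\tag{6}$$

where an empty maximum is zero.

#### B.1.2 Proof of Lemma 1

The point $\hat y$ solves the LL problem for some $q'$ with $\|q'-q\|\le\delta$. Thus $\|\hat y-y^*(x)\|\le\delta/\mu$.

Use the chart attached to $x$. For small $\delta$, the constraints in $I_+$ are inactive at $\hat y$. Its multiplier $\hat\lambda$ is then supported on $I_0\cup B$ and lies within $C\delta$ of $\lambda^*(x)$. In particular, the constraints in $I_0$ are active at $\hat y$.

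Let $\tilde z$ be $(s_B,\lambda_B,c_J,w)$ evaluated at $(x,\hat y,\hat\lambda)$. It belongs to $U\cap\mathcal K$ and lies within $C\delta$ of $z(x)$. The point $\tilde x=\phi(\tilde z)$ satisfies $I(y^*(\tilde x))=I(\hat y)$.

For each fixed $I$, both $J_I$ and $\nabla f$ are bounded and Lipschitz on $\mathcal X\times\mathcal Y$. This bounds $p=\mathbb E_\xi\hat g-g(\tilde x)$. The variance bound follows because (3) is linear in $\nabla\tilde f$. $\square$

### B.2 Approximate Gradient Paths in an Orthant

This subsection is deterministic. Here $|\cdot|$ is the maximum norm, and $a_S$ is $a$ with the entries outside $S$ set to zero. The letter $\mathcal I$ denotes a compact time interval, of length $|\mathcal I|$.

Fix $\kappa\ge1$ and a vector of slopes $a\in\mathbb R^n$. For each $S\subseteq\{1,\dots,n\}$, fix a velocity $v_S$ supported on $S$ with

$$|v_S|\le\kappa|a_S|,\qquad\langle a,v_S\rangle\le-|a_S|^2/\kappa.\tag{7}$$

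The constants in this subsection depend on $n$ and $\kappa$, but **not on $a$**.

**Definition 1.** Let $\nu>0$ and $e\ge0$. A *$(\nu,e)$-path* is a step function $z(t)\in\mathbb R^n_+$ with finitely many jumps, each of size at most $\nu$, that has the following property. Whenever $z_i>\nu$ throughout $[t,t']$ for all $i\in S$,

$$|z(t')-z(t)-(t'-t)v_S|\le\kappa|z_{S^c}(t)|+\kappa|z_{S^c}(t')|+\nu+e(t'-t).\tag{8}$$

Such a set $S$ is called *admissible* on $[t,t']$. For $M>0$, the path is *$M$-slow* on $\mathcal I$ if $z_i\le\nu$ on $\mathcal I$ whenever $|a_i|>M$.

Both properties of a path persist when $\nu$ is increased. On an $M$-slow path, every admissible set has $|a_S|\le M$. We write $\Delta z$ for the increment over an interval and $\operatorname{diam}(\mathcal I)$ for the diameter of $z(\mathcal I)$.

**Lemma 2** (Speed limit). *If the path is $M$-slow on $\mathcal I$ and $e\le M$, then $\operatorname{diam}(\mathcal I)\le K_0(M|\mathcal I|+\nu)$, where $K_0=(32\kappa)^{n+1}$.*

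*Proof.* Put $D_j=(32\kappa)^{-j}\operatorname{diam}(\mathcal I)$. Let $j\ge0$ be the largest integer such that, at some $t\in\mathcal I$, some set $S$ of $j$ coordinates all exceed $D_j$. If $D_j<8\nu$, we are done.

Otherwise, move forward or backward from $t$ until the displacement first reaches $D_j/4$. This is possible because $D_j\le\operatorname{diam}(\mathcal I)$. The displacement never exceeds $3D_j/8$ on the way, so the coordinates in $S$ stay above both $\nu$ and $D_{j+1}$. By maximality of $j$, all others stay at most $D_{j+1}$. Now (8) gives

$$D_j/4\le2\kappa M|\mathcal I|+D_j/16+D_j/8.$$

Hence $D_j\le32\kappa M|\mathcal I|$. $\square$

Let $a^M$ denote $a$ with the entries of magnitude greater than $M$ set to zero.

**Lemma 3** (Descent). *For each $\gamma\in(0,1)$ there is $K_\gamma\ge1$ with the following property. Let the path be $M$-slow on $\mathcal I$, let $e\le M$, and put $\mathcal E=(\gamma M+e)|\mathcal I|+K_\gamma\nu$. Then there is a step function $\chi\ge0$ with*

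$$\langle a^M,\Delta z\rangle\le-\frac1\kappa\int_{\mathcal I}\chi^2+nM\mathcal E,\qquad\operatorname{diam}(\mathcal I)\le\kappa\int_{\mathcal I}\chi+\mathcal E.\tag{9}$$

*Moreover, for almost every $t$, we have $\chi(t)\ge|a_i|$ whenever $z_i(t)>K_\gamma\nu$.*

*Proof.* We first construct a partition of $\mathcal I$ into intervals $\mathcal I_j$ with admissible sets $S_j$ such that, for some $K=K(\gamma)$,

$$|z_{S_j^c}|\le K\nu\ \text{ on }\mathcal I_j,\qquad\sum_j\big|\Delta_jz-|\mathcal I_j|v_{S_j}\big|\le(\gamma M+e)|\mathcal I|+K\nu.\tag{10}$$

Let $B$ be the set of coordinates that are at most $\nu$ somewhere in $\mathcal I$. We use induction on $|B|$, for all $\gamma$ at once. If $B$ is empty, take a single interval with all coordinates in $S$.

Otherwise, let $K'$ be the constant for smaller $|B|$ and accuracy $\gamma/2$. Cut $\mathcal I$ into *cells* of length $\ell=4K'\nu/(\gamma M)$, the last possibly shorter. Call a cell *central* if every coordinate in $B$ is at most $\nu$ somewhere in it. By Lemma 2, throughout a central cell,

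$$|z_B|\le\nu':=\nu+K_0(M\ell+\nu).$$

Choose an integer $l$ with $2\kappa\nu'+\nu\le lK'\nu$. It can be taken to depend only on $n,\kappa,\gamma$. Group consecutive cells into batches of $l$, the last batch possibly smaller.

In each batch that has a central cell, merge everything from the first central cell to the last one. Give the merged interval the set $S=B^c$. By (8), its error is at most $2\kappa\nu'+\nu$ plus $e$ times its length. By Lemma 2, it satisfies $|z_B|\le\nu+K_0(Ml\ell+\nu)$ throughout.

The remaining cells are not central, so the induction hypothesis applies to them. The total error is at most

$$\Big(\frac{\gamma M}2+e\Big)|\mathcal I|+K'\nu\Big(\frac{|\mathcal I|}\ell+1\Big)+lK'\nu\Big(\frac{|\mathcal I|}{l\ell}+1\Big).$$

This equals $(\gamma M+e)|\mathcal I|+(l+1)K'\nu$, which proves (10).

Now split $\mathcal I$ at two times that realize its diameter, and apply (10) to the three parts. Set $\chi=|a_{S_j}|$ on $\mathcal I_j$. Since $\langle a^M,v_{S_j}\rangle=\langle a,v_{S_j}\rangle$, the claims follow from (7) with $K_\gamma=3K$. $\square$

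Put $L=8n\kappa^2$ and $\Lambda=L^n$. Call $\alpha>0$ a *gap level* if no $|a_i|$ lies in $(\alpha/L,\alpha)$.

**Lemma 4** (One group of slopes). *There is $K\ge1$ with the following property. Let $\alpha\ge Ke$ be a gap level, let $\alpha\le M\le\Lambda\alpha$, and let $\Gamma=\{i:\alpha\le|a_i|\le M\}$. Suppose that the path is $M$-slow on $\mathcal I=[t,t']$.*

*(a) If $\alpha|\mathcal I|>K(\operatorname{diam}(\mathcal I)+\nu)$, then $|z_\Gamma|\le K\nu$ at some time in $\mathcal I$.*

*(b) Suppose that $z_i(t)\le\nu$ for $i\in\Gamma$ with $a_i>0$, and $z_i(t')\le\nu$ for $i\in\Gamma$ with $a_i<0$. Then $|z_\Gamma|\le K\nu$ throughout $\mathcal I$.*

*Proof.* Take $\gamma=1/(4n\kappa\Lambda^2)$ and $K\ge1/\gamma$. Consider a subinterval $\mathcal I'$ throughout which $|z_\Gamma|>K_\gamma\nu$. Lemma 3 gives $\chi\ge\alpha$ there. With $Q=\int_{\mathcal I'}\chi$, we obtain $\alpha|\mathcal I'|\le Q$ and $\mathcal E\le2\gamma\Lambda Q+K_\gamma\nu$. Thus (9) yields

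$$\langle a^M,\Delta z\rangle\le-\frac{\alpha Q}{2\kappa}+n\Lambda\alpha K_\gamma\nu,\qquad\operatorname{diam}(\mathcal I')\le2\kappa Q+K_\gamma\nu.$$

The entries of $a^M-a_\Gamma$ have magnitude at most $\alpha/L$. Therefore

$$\langle a_\Gamma,\Delta z\rangle\le-\frac{\alpha Q}{4\kappa}+2n\Lambda\alpha K_\gamma\nu.\tag{11}$$

If we can take $\mathcal I'=\mathcal I$, then (11) gives $\alpha|\mathcal I|\le4\kappa n\Lambda(\operatorname{diam}(\mathcal I)+2K_\gamma\nu)$. This proves (a).

For (b), let $\mathcal I'$ cover a maximal run of consecutive values of the path with $|z_\Gamma|>K_\gamma\nu$. At its left end, the coordinates of $\Gamma$ with positive slope are at most $2K_\gamma\nu$. This follows either from the hypothesis or from the bound on jumps. At its right end, the same holds for those with negative slope.

Since $z\ge0$, we get $\langle a_\Gamma,\Delta z\rangle\ge-2n\Lambda\alpha K_\gamma\nu$. By (11), $Q\le16\kappa n\Lambda K_\gamma\nu$, and so $\operatorname{diam}(\mathcal I')=\mathcal O(\nu)$. Every coordinate of $\Gamma$ is $\mathcal O(\nu)$ at one end of the run, and hence throughout it. $\square$

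**Lemma 5** (Steep coordinates stay small). *There is $K\ge1$ such that every $(\nu,e)$-path has the following properties.*

*(a) Suppose that its diameter on $[0,3\tau]$ is $D$, and let $M\ge K((D+\nu)/\tau+e)$. Then $z_i\le K\nu$ on $[\tau,2\tau]$ whenever $|a_i|>M$.*

*(b) Let $\alpha\ge Ke$ be a gap level. Suppose that $z_i(t)\le\nu$ whenever $a_i\ge\alpha$, and $z_i(t')\le\nu$ whenever $a_i\le-\alpha$. Then $z_i\le K\nu$ on $[t,t']$ whenever $|a_i|\ge\alpha$.*

*Proof.* In (a), choose a gap level $\alpha$ among $M,M/L,\dots,M/L^n$. One exists because there are only $n$ slopes.

In both parts, sort the magnitudes $|a_i|\ge\alpha$ in decreasing order, and cut the list wherever two consecutive ones have ratio at least $L$. This produces at most $n$ groups. The minimum of each group is a gap level, and its maximum is at most $\Lambda$ times its minimum.

We apply Lemma 4 to the groups in order, and write $K'$ for its constant. Once the earlier groups are bounded, we increase $\nu$ to that bound. The path is then slow at the maximum of the next group, as Lemma 4 requires.

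For (b), Lemma 4(b) successively bounds the $j$th group by $(K')^j\nu$.

For (a), we claim that the first $j$ groups are at most $(K')^{2j}\nu$ on $[j\tau/n,3\tau-j\tau/n]$. Given the claim for $j-1$, apply Lemma 4(a) to the two end pieces of length $\tau/n$. Its hypothesis holds for large $K$, because $\alpha\ge M/\Lambda$. Then apply Lemma 4(b) between the two times obtained. $\square$

### B.3 Proofs of Section 3

Constants now depend on the instance and on $q$. We regard the algorithm as running forever. Put $\bar\eta=\eta+\sigma\sqrt\beta+\beta+\delta$.

#### B.3.1 A Pathwise Bound

By Lemma 1, the update has the form

$$x^{r+1}=x^r-\beta\big(g(\tilde x^r)+p^r+m^r\big)+\eta\zeta^r-u^r,\qquad u^r\in N_{\mathcal X}(x^{r+1}).\tag{12}$$

A *window* is a range of consecutive iterates. Its diameter is denoted by $D$, and its *noise level* is

$$\nu=\beta+\delta+\eta\sum_r\|\zeta^r\|+\beta\max_{i\le j}\bigg(\Big\|\sum_{r=i}^jm^r\Big\|+\Big|\sum_{r=i}^j\big(\|m^r\|-\mathbb E_r\|m^r\|\big)\Big|\bigg).$$

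The indices run over the steps within the window, and $\mathbb E_r$ is expectation given the past. Noise levels are subadditive when windows are concatenated.

Both $\|x^{r+1}-x^r\|$ and $\|u^r\|$ are at most $\|\beta\hat g^r-\eta\zeta^r\|$. Hence, over any $l$ consecutive steps of the window,

$$\sum_r\big(\|x^{r+1}-x^r\|+\|u^r\|\big)\le C(\beta l+\nu).\tag{13}$$

**Lemma 6** (Linearization). *There are $C,R_1>0$ with the following property. Consider a window with $R:=D+\nu\le R_1$. Use a chart attached to a point within $R_1$ of one of its iterates. Then there is $\bar z\in U\cap\mathcal K$ that lies within $CR$ of every $z(x^r)$ and $z(\tilde x^r)$ of the window, and whose support is contained in all their supports. Moreover, $t\mapsto z(x^{\lfloor t/\beta\rfloor})$ is a $(C\nu,CR)$-path with $a=\nabla\psi(\bar z)$ and $\kappa\le C$.*

*Proof.* Start from the coordinates of the first iterate. Set to zero each coordinate that vanishes at some $z(x^r)$ or $z(\tilde x^r)$. The result is $\bar z$.

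Put $E=D\phi(\bar z)$, and let $E_S$ consist of its columns indexed by $S$. If $S$ is contained in the support of some $z(x^r)$, then $S\cup\operatorname{supp}\bar z$ lies in a facet. By (5), the velocity $v_S=-(E_S^TE_S)^{-1}a_S$, extended by zeros, satisfies (7). Other sets are never admissible, and for them we take $v_S=-a_S$.

Suppose that $z_i>C\nu$ throughout $[t,t']$ for all $i\in S$. For large $C$, this implies $z_i(\tilde x^r)>0$ at the corresponding steps. Proposition 1(b) gives

$$E_S^Tg(\tilde x^r)=a_S+\mathcal O(R).$$

Both directions $\pm\partial_i\phi(z(x^{r+1}))$ are tangent to $\mathcal X$, so they are orthogonal to $u^r$. Hence $E_S^Tu^r=\mathcal O(R\|u^r\|)$. Also, $\Delta x=E\Delta z+\mathcal O(R\|\Delta x\|)$.

Sum (12), multiply by $E_S^T$, and use (13). We obtain

$$E_S^TE\,\Delta z=-(t'-t)a_S+\mathcal O\big(\nu+R(t'-t)\big).$$

Solving for $\Delta z_S$ gives (8). The bound on jumps is (13) with $l=1$. $\square$

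Let $\tau_0\le1/10$ be a constant chosen below. We may assume $\beta\le\tau_0$, since otherwise both theorems follow from boundedness of the gaps. Put $N=\lceil\tau_0/\beta\rceil$ and $\tau=N\beta\in[\tau_0,2\tau_0]$. *Block $w$* is the window $x^{wN},\dots,x^{(w+1)N}$. Let $D_w$ and $\nu_w$ be its diameter and noise level.

**Lemma 7.** *If $\tau_0$ is small enough, then on every sample path and for every $W$,*

$$\sum_{w=0}^WD_w^2\le C\Big(1+\sum_{w=0}^W\nu_w^2\Big).$$

*Proof.* Until the last step, $C$ does not depend on $\tau$ or on the parameter $\gamma$ of Lemma 3. For $w\ge1$, put

$$\bar\nu_w=\nu_{w-1}+\nu_w+\nu_{w+1},\qquad\bar R_w=D_{w-1}+D_w+D_{w+1}+\bar\nu_w.$$

*Step 1: anchors.* Suppose that $\bar R_w$ is below a small constant. Apply Lemma 6 to blocks $w-1,w,w+1$. By Lemma 5(a), every coordinate with $|a_i|>C\bar R_w/\tau$ is at most $C\bar\nu_w$ throughout block $w$.

Set these coordinates of $z(x^{wN})$ to zero, and let $\hat x_w$ be the image of the result under $\phi$. By (6),

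$$\|\hat x_w-x^{wN}\|\le C\bar\nu_w,\qquad\theta(\hat x_w)\le C\bar R_w/\tau.\tag{14}$$

For larger $\bar R_w$, take $\hat x_w=x^{wN}$. Then (14) still holds, because $\theta$ is bounded.

*Step 2: descent between anchors.* Put $R=\bar R_w+\bar R_{w+1}$ and $\nu=\bar\nu_w+\bar\nu_{w+1}$. We claim that

$$D_w^2\le C_0\tau\big(F(\hat x_w)-F(\hat x_{w+1})\big)+C(\gamma+\tau)R^2+C_\gamma\nu^2,\tag{15}$$

where $C_0$ is the same for all $w$, and only $C_\gamma$ depends on $\gamma$.

First suppose that $R$ is below a small constant, and use the chart from Step 1 for $w$. Both anchors lie in this chart, with coordinates within $CR$ of $\bar z$. By (6) and (14), we can choose $M=CR/\tau$ so that $|a_i|\le M$ on the supports of both anchors. By Step 1, we can also ensure that the path is $M$-slow on block $w$, with noise parameter $C\nu$, and that $e\le M$.

Let $\Delta z$ be the increment over block $w$. Taylor's formula and (14) give

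$$F(\hat x_{w+1})-F(\hat x_w)=\langle a^M,\Delta z\rangle+\mathcal O(M\nu+R^2).$$

Lemma 3 applies with $\mathcal E\le C(\gamma+\tau)R+CK_\gamma\nu$. Its second inequality and Cauchy–Schwarz give $D_w^2\le(C_0\tau/\kappa)\int\chi^2+C\mathcal E^2$. Its first inequality then yields

$$D_w^2\le C_0\tau\big(F(\hat x_w)-F(\hat x_{w+1})\big)+C\big(R\mathcal E+\mathcal E^2+R\nu+\tau R^2\big).$$

Young's inequality gives (15).

Now suppose that $R$ exceeds the small constant. By (13), $R\le C(\tau+\nu)$. For small $\tau_0$, this forces $\nu$ to exceed a positive constant. Since $D_w$ and $F$ are bounded, (15) holds after enlarging $C_\gamma$.

*Step 3: summation.* Sum (15) over $1\le w\le W-2$. The anchor values telescope. Each $R^2$ is at most $C\sum_{j=w-1}^{w+2}(D_j^2+\nu_j^2)$. Choose $\gamma$ and $\tau_0$ so that the total coefficient of each $D_j^2$ on the right is at most $1/2$. The three omitted terms on the left are bounded, and the lemma follows. $\square$

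From now on $\tau_0$ is fixed. A block contains at most one kick, so Doob's inequality gives $\mathbb E\nu_w^2\le C\bar\eta^2$. Consequently,

$$\sum_{w=0}^W\mathbb E\big[D_w^2+\nu_w^2\big]\le C\big(1+(W+1)\bar\eta^2\big).\tag{16}$$

We may also assume $\beta T\ge1$, again because the gaps are bounded.

#### B.3.2 Proof of Theorem 1

Consider a block with $R=D_w+\nu_w\le R_1$. Take $\bar z$ from Lemma 6, and put $\bar x=\phi(\bar z)$.

Each $g(\tilde x^r)$ equals $g_S(z(\tilde x^r))$ for a facet $S\supseteq\operatorname{supp}\bar z$. It therefore lies within $CR$ of $g_S(\bar z)\in\partial F(\bar x)$.

By Proposition 1(c), each UL constraint active at $x^{r+1}$ is active at $\bar x$. The vector $u^r$ is a nonnegative combination of the corresponding $-\nabla c_j(x^{r+1})$, with coefficients $\mathcal O(\|u^r\|)$. Hence it lies within $CR\|u^r\|$ of $N_{\mathcal X}(\bar x)$.

Sum (12) over the block and divide by $\tau$. Convexity of $\partial F(\bar x)$ and $N_{\mathcal X}(\bar x)$, together with (13), gives

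$$\operatorname{dist}\big(0,\partial F(\bar x)+N_{\mathcal X}(\bar x)\big)\le CR.$$

Every iterate of the block is within $CR$ of $\bar x$, so $\mathcal G_C(x^r)\le C(D_w+\nu_w)$. This also holds when $R>R_1$, by boundedness. With $W=\lfloor T/N\rfloor$, inequality (16) now gives

$$\frac1T\sum_{r<T}\mathbb E\,\mathcal G_C(x^r)^2\le\frac{CN}T\big(1+(W+1)\bar\eta^2\big)\le C\Big(\frac1{\beta T}+\bar\eta^2\Big).\qquad\square$$

#### B.3.3 Proof of Theorem 2

Here $\bar\eta\le2\eta$. Fix a kick index $r_*$, and put $x^\circ=x^{r_*-N}$ and $\mathcal G=\mathcal G_D(x^\circ)$. Let $D$ be the diameter of the window from $r_*-N$ to $r_*+3N+1$. This window contains no other kick, because $4N<P$.

We show that there are constants $C_*,c_*,p_*>0$ such that

$$\mathbb P\big(D\ge c_*\mathcal G\ \big|\ \text{the past up to }x^\circ\big)\ge p_*\qquad\text{whenever }\mathcal G\ge C_*\eta.\tag{17}$$

The auxiliary constants $\varepsilon_1,\varepsilon_2$ below are small, and $C_*$ is chosen last.

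*Step 1: steep coordinates.* Use the chart attached to $x^\circ$, and let $a^\circ=\nabla\psi(z(x^\circ))$. By the pigeonhole principle, there is

$$\alpha\in\big[\varepsilon_1\mathcal G(4L)^{-n},\ \varepsilon_1\mathcal G\big]$$

such that no $|a_i^\circ|$ lies in $(\alpha/(2L),2\alpha)$. Let $\Gamma=\{i:|a^\circ_i|\ge2\alpha\}$. These objects are determined by $x^\circ$.

Split the window at $x^{r_*+1}$. Call a part *quiet* if its noise level, with the kick term omitted, is at most $C_1\eta$. By the inequalities of Doob and Chebyshev, we can fix $C_1$ so that each part is quiet with probability at least $1/2$, given its past. Call an outcome *stalled* if both parts are quiet and $D<\varepsilon_2\alpha$.

In a stalled outcome, consider a subwindow of $3N$ steps whose noise level is at most $(2C_1+1)\eta$. By Lemma 6, it gives a $(C\eta,C(D+\eta))$-path with $|a-a^\circ|\le C(D+\eta)$. If $\varepsilon_2$ is small and $C_*$ is large, then:

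- $\alpha$ is a gap level for $a$;
- $|a_i|>\alpha$ on $\Gamma$ and $|a_i|<\alpha$ elsewhere, and the signs of $a$ and $a^\circ$ agree on $\Gamma$;
- $\alpha$ exceeds the thresholds in both parts of Lemma 5.

In particular, for a constant $K_1$ independent of $\varepsilon_2$ and $C_*$,

$$|z_\Gamma|\le K_1\eta\quad\text{on the middle third of such a subwindow.}\tag{18}$$

We now define a set of *good* kicks, determined by the iterates up to $x^{r_*}$, that rule out stalling.

*Step 2: the easy case.* Suppose that $\|x^{r_*}-x^\circ\|\ge\varepsilon_2\alpha$, or else that $|z_\Gamma(x^{r_*})|>K_1\eta$. Call the kick good if $\|\zeta^{r_*}\|\le1$. A stalled outcome then contradicts either $D<\varepsilon_2\alpha$, or (18) for the subwindow starting at $x^\circ$.

*Step 3: a descending coordinate.* In the remaining case, let $\hat z$ be $z(x^{r_*})$ with the coordinates in $\Gamma$ set to zero. It lies within $C(\varepsilon_2\alpha+K_1\eta)$ of $z(x^\circ)$. Hence, near $\hat z$, the entries of $\nabla\psi$ have the signs of $a^\circ$ on $\Gamma$ and magnitude at most $\alpha$ elsewhere.

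We claim that some $i\in\Gamma$ with $a_i^\circ<0$ is either unpaired or has its partner in $\Gamma$.

Suppose not. Then each such $i$ has a partner outside $\Gamma$. Increase all these partners slightly, obtaining $z'\in\mathcal K$. At points $z\in\mathcal K$ near $z'$, the coordinates of $\Gamma$ with negative slope must vanish. Those with positive slope can only increase from zero. Thus

$$\psi(z)-\psi(z')\ge-(n\alpha+o(1))\,|z-z'|.$$

The point $\phi(z')$ therefore has slope at most $C\alpha$, and it lies within $C\alpha$ of $x^\circ$. So $\mathcal G\le C\varepsilon_1\mathcal G$, which is false for small $\varepsilon_1$. This proves the claim.

*Step 4: the kick cannot be undone.* Take such an $i$. Increase the $i$th coordinate of $\hat z$ to $K_2\eta$, where $K_2$ is a large constant. For large $C_*$, the result lies in $U\cap\mathcal K$. Let $x^\dagger\in\mathcal X$ be its image. Call the kick good if

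$$\|x^{r_*}+\eta\zeta^{r_*}-x^\dagger\|\le\eta.$$

Suppose that the kick is good and the outcome is stalled. Since the projection is nonexpansive, $\|x^{r_*+1}-x^\dagger\|\le C\eta$. Consequently,

$$z_i(x^{r_*+1})\ge(K_2-C)\eta,\qquad z_j(x^{r_*+1})\le C\eta\quad\text{for }j\in\Gamma\setminus\{i\}.$$

Consider the kick-free subwindow of $3N$ steps starting at $x^{r_*+1}$. At its start, all coordinates of $\Gamma$ with positive slope are at most $C\eta$. After $N$ steps, all coordinates of $\Gamma$ are at most $K_1\eta$, by (18). Lemma 5(b) therefore gives $z_i(x^{r_*+1})\le C\eta$.

None of these constants $C$ depends on $K_2$. Taking $K_2$ large gives a contradiction.

*Step 5: probability and summation.* In both cases the good values of $\zeta^{r_*}$ form a unit ball whose center has norm at most $C(K_1+K_2)$. Its Gaussian measure is at least a constant $p_0>0$.

By successive conditioning, with probability at least $p_0/4$ the first part is quiet, the kick is good, and the second part is quiet. Such an outcome is not stalled, so $D\ge\varepsilon_2\alpha$. This proves (17), and hence

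$$\mathbb E\,\mathcal G_D(x^{r_*-N})^2\le C(\eta^2+\mathbb ED^2).$$

Every index $r$ is within $P$ of some kick index $r_*$. Both $D$ and $\|x^r-x^{r_*-N}\|$ are at most the sum of $D_w$ over the blocks meeting $[r_*-P,r_*+P]$. There are $\mathcal O(1)$ such blocks, and each block is counted for $\mathcal O(1)$ kicks. Since $\mathcal G_D$ is 1-Lipschitz,

$$\frac1T\sum_{r<T}\mathbb E\,\mathcal G_D(x^r)^2\le C\eta^2+\frac{CP}T\sum_{w\le(T+2P)/N}\mathbb ED_w^2.$$

Inequality (16) completes the proof. $\square$

#### B.3.4 Proof of Proposition 2

Let $\mathcal X=[-2,2]^3$. Put $w=\exp(-1/x_3^2)$, with $w=0$ at $x_3=0$, and define

$$\ell_1^\pm=w\pm x_2-x_1,\qquad\ell_2^\pm=w\pm x_2+x_1.$$

For $y=(y_0,y_1^+,y_2^+,y_1^-,y_2^-)\in[0,100]^5$, take $f=2y_0-x_1+\frac14(y_1^--y_1^+)$ and

$$h=\tfrac12(y_0-x_1)^2+\sum_\pm\Big[\tfrac12\big((y_1^\pm)^2+y_1^\pm y_2^\pm+(y_2^\pm)^2\big)-\ell_1^\pm y_1^\pm-\big(2\ell_1^\pm-\tfrac32\ell_2^\pm\big)y_2^\pm\Big].$$

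The upper bounds on $y$ are never active. For either sign, the optimality conditions reduce to $y_1=(\min\{\ell_1,\frac34\ell_2+\frac14y_1\})_+$. The unique solution is $y_1=(\min\{\ell_1,\ell_2\})_+$. Hence

$$F(x)=|x_1|+\tfrac14(w-x_2-|x_1|)_+-\tfrac14(w+x_2-|x_1|)_+.$$

Consider a point with $x_3\ne0$, so that $w>0$. If $x_1\ne0$, all nearby gradients satisfy $\operatorname{sign}(x_1)\,\partial_1F\ge3/4$. If $x_1=0$, then at least one of $w\pm x_2$ is positive, and all nearby gradients satisfy $\partial_2F\le-1/4$. In both cases every Clarke subgradient has norm at least $1/4$. It follows that

$$\mathcal G_C(x)\ge\min\{|x_3|,1/4\}\qquad\text{on }[-1,1]^3.$$

Start from any point with

$$\beta/3<x_1<2\beta/3,\qquad|x_2|<\beta/6,\qquad\tfrac12<x_3\sqrt{\log(6/\beta)}<1.$$

Then $w<\beta/6$. In the open region $|x_1|>w+|x_2|$, we have $F=|x_1|$ and $g=(\operatorname{sign}x_1,0,0)$. The first coordinate therefore alternates between $x_1$ and $x_1-\beta$, the other two never move, and the iterates stay in this region. The bound follows. $\square$
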